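\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{\bf A One-Contour Proof of the Joint Limit Law of the Extreme Eigenvalues in the Spiked Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the sample covariance matrix of $M$ complex Gaussian vectors in dimension $N$, whose population covariance differs from the identity by a matrix of bounded rank. Shi showed that, as $M,N\to\infty$ with $M/N>1$ fixed, the smallest eigenvalue of $S$ undergoes the Baik--Ben Arous--P\'ech\'e transition and is asymptotically independent of the largest one. We give a short proof of these results, covering subcritical, critical and supercritical spikes at both ends. A single closed contour, a circle of Apollonius with two thin protrusions, serves both ends in all regimes. The asymptotic analysis then reduces to two elementary bounds and dominated convergence. The limit law of the largest eigenvalue is not assumed; it comes out of the same argument.
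\end{abstract}

\section{Introduction}

Let $X$ be an $N\times M$ data matrix, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of
\[
S:=\frac1M XX^*.
\]
We work in the complex version of Johnstone's spiked population model \cite{Johnstone}.
\begin{itemize}
\item The columns of $X$ are independent centered complex Gaussian vectors with a common positive definite covariance matrix $\Sigma$.
\item $M$ and $N$ tend to infinity with $M/N=\gamma^2$, where $\gamma>1$ is fixed.
\item At most $r$ of the eigenvalues $\ell_1\ge\dots\ge\ell_N$ of $\Sigma$ differ from $1$, where $r$ is fixed.
\end{itemize}

The bulk of the spectrum of $S$ fills the interval with endpoints $(1\pm\gamma^{-1})^2$. Baik and Silverstein \cite{BS} showed that a spike produces an eigenvalue away from this interval exactly when it lies outside $[1-\gamma^{-1},1+\gamma^{-1}]$. Baik, Ben Arous and P\'ech\'e \cite{BBP} found the fluctuations of $\lambda_{\max}$ below, at and above the threshold. Other approaches are due to Bai and Yao \cite{BY} for detached eigenvalues, and to Bloemendal and Vir\'ag \cite{BV} near the upper threshold.

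Asymptotic independence of the two extreme eigenvalues was proved for the GUE by Bianchi, Debbah and Najim \cite{BDN} and by Bornemann \cite{Bor}. Basor, Chen and Zhang \cite{BCZ} studied the GUE and the case $\Sigma=I$ through differential equations. Shi \cite{Shi} treated the spiked model, obtaining the phase transition for $\lambda_{\min}$ and the joint limit law. Later Hachem, Hardy and Najim \cite{HHN} proved Tracy--Widom fluctuations and independence at regular edges for general $\Sigma$. For the pair $(\lambda_{\min},\lambda_{\max})$ in our model, this covers the case where all spikes are subcritical.

The proof in \cite{Shi} builds a pair of contours for each regime of $\lambda_{\min}$ and checks the phase function along each of their pieces. It takes the corresponding analysis of $\lambda_{\max}$ from \cite{BBP}, and it relies on convergence in trace norm. In \cite{HHN} the contours for each edge are obtained from the maximum principle for subharmonic functions.

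In this paper we prove Shi's theorems with one explicit closed contour and two vertical lines. Lemmas \ref{lemH} and \ref{lemJ} replace the steepest descent analysis at both ends and in all regimes, and independence follows from them in a few lines. Apart from textbook facts, the only input is the joint density of the eigenvalues.

\subsection{Main Results}

The limit laws are those of \cite{BBP}. Put
\[
s^{(m)}(u)=\frac1{2\pi}\int e^{\ii u\xi+\ii\xi^3/3}\frac{d\xi}{(\ii\xi)^m},\qquad
t^{(m)}(v)=\frac1{2\pi}\int e^{\ii v\xi+\ii\xi^3/3}(-\ii\xi)^{m-1}d\xi,
\]
where the path runs from $\infty e^{5\pi\ii/6}$ to $\infty e^{\pi\ii/6}$ and passes below $0$. Thus $s^{(0)}=t^{(1)}=\Ai$. At $+\infty$ the $s^{(m)}$ grow at most polynomially, and the $t^{(m)}$ decay faster than any exponential. Let $\mathcal A_x$ be the operator on $L^2(x,\infty)$ with kernel
\[
\mathrm A(u,v)=\int_0^\infty\Ai(u+t)\Ai(v+t)\,dt .
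\]
It is well known that $1-\mathcal A_x$ is invertible.

\begin{definition}\label{defF}
For $k\ge0$, let
\[
F_k(x)=\det(1-\mathcal A_x)\,
\det\Bigl(\delta_{mn}-\bigl\langle(1-\mathcal A_x)^{-1}s^{(m)},t^{(n)}\bigr\rangle\Bigr)_{m,n=1}^k .
\]
The bracket is the integral of the product over $(x,\infty)$. For $s$ of polynomial growth, $(1-\mathcal A_x)^{-1}s$ means $s+(1-\mathcal A_x)^{-1}\mathcal A_xs$.
\end{definition}

\begin{definition}\label{defG}
Let $G_0=1$ and, for $k\ge1$,
\[
G_k(x)=\frac1{(2\pi)^{k/2}\prod_{m=1}^km!}\int_{(-\infty,x]^k}\prod_{m<n}(\xi_m-\xi_n)^2\prod_{m=1}^ke^{-\xi_m^2/2}\,d\xi .
\]
\end{definition}

The index $i=1$ will refer to the lower end of the spectrum and $i=2$ to the upper end. Set $\sigma_1=-1$ and $\sigma_2=1$. Fix integers $k_1,k_2\ge0$ and numbers
\[
0<\theta_1\le1-\gamma^{-1},\qquad\theta_2\ge1+\gamma^{-1}.
\]
We call end $i$ \emph{soft} if $\theta_i=1+\sigma_i\gamma^{-1}$, and \emph{detached} otherwise. Define
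\[
\mu_i=\theta_i+\frac{\gamma^{-2}\theta_i}{\theta_i-1},\qquad
(\alpha_i,\nu_i)=
\begin{cases}
\bigl(\tfrac23,\ (\gamma+\sigma_i)^{4/3}/\gamma\bigr)&\text{(soft)},\\[3pt]
\bigl(\tfrac12,\ \theta_i\sqrt{1-\gamma^{-2}(\theta_i-1)^{-2}}\,\bigr)&\text{(detached)}.
\end{cases}
\]
At a soft end, $\mu_i=(1+\sigma_i\gamma^{-1})^2$. The rescaled extreme eigenvalues are
\[
\widetilde\lambda_{\min}=\frac{M^{\alpha_1}}{\nu_1}(\mu_1-\lambda_{\min}),\qquad
\widetilde\lambda_{\max}=\frac{M^{\alpha_2}}{\nu_2}(\lambda_{\max}-\mu_2).
\]

\begin{theorem}[Shi]\label{thm1}
Suppose that $k_1$ eigenvalues of $\Sigma$ equal $\theta_1$ and that the others stay in a fixed compact subset of $(\theta_1,\infty)$. Let $x\in\mathbb R$.
\begin{enumerate}
\item If $\theta_1=1-\gamma^{-1}$, then $\mathbb P(\widetilde\lambda_{\min}\le x)\to F_{k_1}(x)$.
\item If $\theta_1<1-\gamma^{-1}$, then $\mathbb P(\widetilde\lambda_{\min}\le x)\to G_{k_1}(x)$.
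\end{enumerate}
\end{theorem}

\begin{theorem}[Shi]\label{thm2}
Suppose that $k_1$ eigenvalues of $\Sigma$ equal $\theta_1$, that $k_2$ equal $\theta_2$, and that the others stay in a fixed compact subset of $(\theta_1,\theta_2)$. Then for all $x,y\in\mathbb R$,
\[
\mathbb P(\widetilde\lambda_{\min}\le x,\ \widetilde\lambda_{\max}\le y)\to
\begin{cases}
F_{k_1}(x)F_{k_2}(y)&\text{if }\theta_1=1-\gamma^{-1},\ \theta_2=1+\gamma^{-1},\\
G_{k_1}(x)F_{k_2}(y)&\text{if }\theta_1<1-\gamma^{-1},\ \theta_2=1+\gamma^{-1},\\
F_{k_1}(x)G_{k_2}(y)&\text{if }\theta_1=1-\gamma^{-1},\ \theta_2>1+\gamma^{-1},\\
G_{k_1}(x)G_{k_2}(y)&\text{if }\theta_1<1-\gamma^{-1},\ \theta_2>1+\gamma^{-1}.
\end{cases}
\]
\end{theorem}

\begin{remark}
An end at which no spike reaches the threshold is a soft end with $k_i=0$. To recover the notation of \cite{Shi}, take $\theta_1=\min(\ell_N,1-\gamma^{-1})$ and $\theta_2=\max(\ell_1,1+\gamma^{-1})$.

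We have corrected three misprints in the statement of \cite[Theorem 1.2]{Shi} and the definitions preceding it. The thresholds for the spikes are $1\pm\gamma^{-1}$, as in Section 6 of that paper, and not their squares. The sign under the square root in $\nu_2$ is a minus, and the denominator in $s^{(m)}$ is $(\ii\xi)^m$, both as in \cite{BBP}.
\end{remark}

\subsection{Sketch of the proof}

The eigenvalues form a determinantal process. Its kernel is a double contour integral with phase
\[
f(z)=-\mu z+\log z-\gamma^{-2}\log(z-1).
\]
On a circle $|z-1|=\rho|z|$ the two logarithms merge, and $\Re f$ becomes a concave function of $\Re z$. For $\rho=\gamma^{-1}$ the concavity persists when the circle is prolonged along the positive real axis on both sides. This does not depend on $\mu$, so one curve works for every end and every regime. The subcritical poles lie inside the circle, the critical ones on it, and the supercritical ones on its prolongations.

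We integrate $z$ over a small perturbation of this curve, and $w$ over a vertical line on its left or right. After rescaling, the integrand has an integrable majorant. The part of the kernel that couples the two ends satisfies the same bound with an extra factor tending to zero. Hadamard's inequality then finishes the proof.

Several ingredients are borrowed. The kernel is that of \cite[Proposition 2.1]{BBP}, where the proof is credited to Johansson. Its two-ended form, with a vertical line at the lower end, is in \cite{Shi}. Our circle is the locus of the nonreal critical points of $f$ as $\mu$ varies, and following such a locus is a known device, often paired with a vertical line; see \cite{Joh,Shch,CP,LWZ}. The splitting of the limit kernel in Lemma \ref{lemId} goes back to \cite{BBP}; see also \cite{DF}. Independence is derived from the Fredholm series in \cite{BDN}, and from small off-diagonal blocks in \cite{Bor,Shi}. Our contribution is the contour common to all cases, with the short global bounds that it allows.

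Section \ref{secApp} records an application. Section \ref{secDet} derives the determinantal formula. Sections \ref{secOne} and \ref{secTwo} prove Theorems \ref{thm1} and \ref{thm2}.

\section{Application to Condition Numbers}\label{secApp}

As observed in \cite{Shi}, the joint law determines the fluctuations of the condition number $\kappa=(\lambda_{\max}/\lambda_{\min})^{1/2}$ of $X$. Here we use the fact that $F_k$ is a distribution function \cite{BBP,Baik}. This section is not needed later.

\begin{corollary}
In the setting of Theorem \ref{thm2}, assume $k_i\ge1$ at each detached end, and let $\alpha=\min(\alpha_1,\alpha_2)$. Let $Y_1,Y_2$ be independent, where $Y_i$ has law $F_{k_i}$ if end $i$ is soft and $G_{k_i}$ if it is detached. Then, in distribution,
\[
M^\alpha\Bigl(\frac{\mu_1}{\mu_2}\kappa^2-1\Bigr)\to\sum_{i:\,\alpha_i=\alpha}\frac{\nu_i}{\mu_i}Y_i .
\]
\end{corollary}

\begin{proof}
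The left side equals
\[
\frac{\mu_1}{\lambda_{\min}}\Bigl(M^{\alpha-\alpha_1}\frac{\nu_1}{\mu_1}\widetilde\lambda_{\min}+M^{\alpha-\alpha_2}\frac{\nu_2}{\mu_2}\widetilde\lambda_{\max}\Bigr),
\]
and $\lambda_{\min}\to\mu_1>0$ in probability. Apply Theorem \ref{thm2}.
\end{proof}

\section{Determinantal Form of the Joint Law}\label{secDet}

For a kernel $K$ on a set $J$, write its Fredholm series as
\[
D(K;J)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{J^n}\det\bigl(K(u_l,u_m)\bigr)_{l,m=1}^n\,du .
\]
The series is unchanged if $K(u,v)$ is multiplied by $d(u)/d(v)$, for any nonvanishing function $d$. We use two standard facts.
\begin{itemize}
\item[(A)] Suppose that a probability density on $\mathbb R^n$ is proportional to $\det(\phi_m(\lambda_l))\det(\psi_m(\lambda_l))$, where $\int\phi_l\psi_m=\delta_{lm}$. By Andr\'eief's identity, the probability that no point lies in $J$ is
\[
\det\Bigl(\delta_{lm}-\int_J\phi_l\psi_m\Bigr)=D(K;J),\qquad K(u,v)=\sum_{m=1}^n\phi_m(u)\psi_m(v).
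\]
\item[(B)] Let $J$ be a half-line $(x,\infty)$, or a disjoint union of two such half-lines. If $|K_M(u,v)|\le Ce^{-u-v}$ and $K_M\to K$ pointwise, then $D(K_M;J)\to D(K;J)$. Indeed, Hadamard's inequality bounds the $n$-th integrand by $n^{n/2}C^n\prod_le^{-2u_l}$, so dominated convergence applies.
\end{itemize}

Put $\pi_m=\ell_m^{-1}$ and $\Phi(z)=z^M/\prod_{m=1}^N(z-\pi_m)$. Closed contours are oriented counterclockwise, and the lines $s+\ii\mathbb R$ upwards.

\begin{proposition}\label{propK}
Let $\Gamma$ be a simple closed contour around $\pi_1,\dots,\pi_N$, and let $s>0$ be such that $s+\ii\mathbb R$ does not meet $\Gamma$. The kernel
\begin{equation}\label{K}
K(\eta,\zeta)=\frac M{(2\pi\ii)^2}\oint_\Gamma dz\int_{s+\ii\mathbb R}dw\,
\frac{e^{-M\eta z}\,\Phi(z)}{e^{-M\zeta w}\,\Phi(w)}\,\frac1{w-z},\qquad\eta,\zeta\in\mathbb R,
\end{equation}
does not depend on $\Gamma$ or $s$. For every Borel set $J\subset\mathbb R$, the probability that $S$ has no eigenvalue in $J$ is $D(K;J)$.
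\end{proposition}

\begin{proof}
First let the $\pi_m$ be distinct. The joint density of the eigenvalues on $(0,\infty)^N$ is proportional to
\[
\det\bigl(e^{-M\pi_m\lambda_l}\bigr)_{l,m=1}^N\,\det\bigl(\lambda_l^{M-m}\bigr)_{l,m=1}^N .
\]
This is the classical consequence of the Harish-Chandra--Itzykson--Zuber formula; see \cite[(61)]{BBP}. Set $\phi_m(\eta)=e^{-M\pi_m\eta}$ and
\[
\psi_m(\zeta)=\frac M{2\pi\ii}\int_{s+\ii\mathbb R}e^{M\zeta w}\Lambda_m(w)\,dw,\qquad
\Lambda_m(w)=\Bigl(\frac{\pi_m}w\Bigr)^M\prod_{l\ne m}\frac{w-\pi_l}{\pi_m-\pi_l}.
\]
The function $\Lambda_m$ is a linear combination of the powers $w^{-n}$ with $2\le M-N+1\le n\le M$. By Laplace inversion, $\psi_m$ does not depend on $s$, vanishes for $\zeta\le0$, and is a combination of $\zeta^{M-N},\dots,\zeta^{M-1}$ for $\zeta>0$. Moreover
\[
\int\phi_l\psi_m=\Lambda_m(\pi_l)=\delta_{lm}.
\]
In particular the $\psi_m$ form a basis of the span of these $N$ monomials, so (A) applies. Evaluating the $z$-integral in \eqref{K} by residues gives $K(\eta,\zeta)=\sum_m\phi_m(\eta)\psi_m(\zeta)$, as required.

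The general case follows by continuity in $(\pi_m)$. The integral \eqref{K} is continuous in these parameters. Hence it remains independent of the contours, it vanishes for $\zeta\le0$, and its determinants of order above $N$ vanish. Choose the contours with $s<q:=\min_\Gamma\Re z$. For fixed $M$ and $\eta,\zeta>0$ we then have $K=O(e^{-Mq\eta+Ms\zeta})$, locally uniformly in $(\pi_m)$, so $D(K;J)$ is continuous. The probability is continuous too, since the law of $X$ depends continuously on $\Sigma$ in total variation.
\end{proof}

From now on we assume the hypothesis of Theorem \ref{thm2}. This includes the setting of Theorem \ref{thm1}: take $\theta_2$ large and $k_2=0$. We always take $M$ large, and $C,c$ denote positive constants independent of $M$.

Define the base points, scales and local coordinates
\[
p_i=\frac1{\theta_i},\qquad h_i=\frac1{\nu_iM^{1-\alpha_i}},\qquad
z_i(a)=p_i+\sigma_ih_ia,\qquad\eta_i(u)=\mu_i+\frac{\sigma_iu}{Mh_i}.
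\]
Then $p_2<1<p_1$, all $\pi_m$ lie in $[p_2,p_1]$, and $cM^{-1/2}\le h_i\le CM^{-1/3}$. We have
\[
e^{-M\mu_iz}\Phi(z)=e^{Mf_i(z)}g_i(z)(z-p_i)^{-k_i},
\]
where
\[
f_i(z)=-\mu_iz+\log z-\gamma^{-2}\log(z-1),\qquad
g_i(z)=(z-1)^{k_i}\prod_{m:\,\pi_m\ne1,\,p_i}\frac{z-1}{z-\pi_m}.
\]
Both $e^{Mf_i}$ and $\Re f_i$ are single valued, and near $p_i$ we use any analytic branch of $f_i$. The product in $g_i$ has at most $r$ factors. On a fixed neighborhood of $p_i$ the function $g_i$ is analytic, with $c\le|g_i|\le C$.

Direct differentiation gives $f_i'(p_i)=0$. At a detached end $f_i''(p_i)=-\nu_i^2$. At a soft end $f_i''(p_i)=0$ and $f_i'''(p_i)=2\sigma_i\nu_i^3$. Hence, locally uniformly in $a\in\mathbb C$,
\begin{equation}\label{taylor}
M\bigl[f_i(z_i(a))-f_i(p_i)\bigr]\to P_i(a):=
\begin{cases}a^3/3&\text{(soft)},\\-a^2/2&\text{(detached)}.\end{cases}
\end{equation}
It follows that, locally uniformly in $a\ne0$,
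\begin{equation}\label{H}
H_i(a):=e^{M[f_i(z_i(a))-f_i(p_i)]}\,\frac{g_i(z_i(a))}{g_i(p_i)}\,a^{-k_i}\to e^{P_i(a)}a^{-k_i}.
\end{equation}

For $z=z_i(a)$ we can write $e^{-M\eta_i(u)z}\Phi(z)=d_i(u)e^{-u(a+2)}H_i(a)$, where $d_i(u)\ne0$ does not depend on $a$. Suppose that $\Gamma$ avoids the two lines $z_j(-3+\ii\mathbb R)$, and put $\Gamma_i=z_i^{-1}(\Gamma)$. The substitution $z=z_i(a)$, $w=z_j(b)$ in \eqref{K} gives
\[
K(\eta_i(u),\eta_j(v))=M\sqrt{h_ih_j}\,\frac{d_i(u)}{d_j(v)}\,\mathcal K_{ij}(u,v),
\]
where
\begin{equation}\label{Kij}
\mathcal K_{ij}(u,v)=\frac1{(2\pi\ii)^2}\oint_{\Gamma_i}da\int_{-3+\ii\mathbb R}db\;
e^{-u(a+2)+v(b+2)}\,\frac{H_i(a)}{H_j(b)}\,\frac{\sigma_i\sqrt{h_ih_j}}{z_j(b)-z_i(a)} .
\end{equation}
For $i=j$ the last fraction is $1/(b-a)$.

In the Fredholm series the factors $d_i$ cancel, and the factors $Mh_i$ cancel against the Jacobians $|\eta_i'|$. Let $\mathcal K=(\mathcal K_{ij})$, viewed as a kernel on the disjoint union of $J_1=(x,\infty)$ and $J_2=(y,\infty)$. Proposition \ref{propK} yields
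\begin{gather}
\mathbb P(\widetilde\lambda_{\min}\le x)=D(\mathcal K_{11};J_1),\qquad
\mathbb P(\widetilde\lambda_{\max}\le y)=D(\mathcal K_{22};J_2),\label{marg}\\
\mathbb P(\widetilde\lambda_{\min}\le x,\ \widetilde\lambda_{\max}\le y)=D(\mathcal K;J_1\sqcup J_2).\label{joint}
\end{gather}

\section{Proof of Theorem \ref{thm1}}\label{secOne}

We treat both ends together. Let $\rho=\gamma^{-1}-M^{-1/3}$ and
\[
B=\{z:|z-1|<\rho|z|\},\qquad T_i=\{z:\dist(z,[1,p_i])<h_i\},
\]
where $[1,p_i]$ is the segment joining $1$ and $p_i$. The set $B$ is the disc with diameter $\bigl(\frac1{1+\rho},\frac1{1-\rho}\bigr)$. For the rest of the paper,
\[
\Gamma:=\partial(B\cup T_1\cup T_2).
\]
The three sets are convex and contain $1$, so $\Gamma$ is a simple closed contour around $[p_2,p_1]$. The following properties can be read off from the definition.
\begin{itemize}
\item[($\Gamma1$)] We have $\dist(\Gamma,[p_2,p_1])\ge cM^{-1/2}$. On $\Gamma_i$ we have $\Re a\ge-1$ and $1\le|a|\le CM^{1/2}$. In particular \eqref{Kij} applies.
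\item[($\Gamma2$)] $\Gamma_i$ consists of a bounded number of segments and circular arcs. Hence its length inside $\{|a|\le R\}$ is at most $CR$.
\item[($\Gamma3$)] On bounded sets these segments and arcs converge to those of a contour $\Gamma_i^\infty$. Let $T=\{a:\dist(a,[0,\infty))<1\}$. Then $\Gamma_i^\infty$ is the positively oriented boundary of $T$ at a detached end, and of $T\cup\{\Re a>\nu_ip_i^2\}$ at a soft end.
\end{itemize}
For ($\Gamma3$), note that at a soft end the point $t_0=1/(1+\sigma_i\rho)$ of $\partial B$ has local coordinate $z_i^{-1}(t_0)=\nu_ip_it_0$, which tends to $\nu_ip_i^2$.

\begin{proposition}\label{propDiag}
Fix $U>0$ and $i\in\{1,2\}$. For $u,v\ge-U$ we have
\[
|\mathcal K_{ii}(u,v)|\le Ce^{-u-v},\qquad\mathcal K_{ii}(u,v)\to e^{-2u+2v}K_i^\infty(u,v),
\]
where
\[
K_i^\infty(u,v)=\frac1{(2\pi\ii)^2}\int_{\Gamma_i^\infty}da\int_{-3+\ii\mathbb R}db\;
\frac{e^{P_i(a)-ua}}{e^{P_i(b)-vb}}\,\Bigl(\frac ba\Bigr)^{k_i}\frac1{b-a}.
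\]
\end{proposition}

The proof needs one bound for $H_i$ and one for $1/H_i$. In the proofs of this section we fix $i$ and drop it from $f,g,H,P,p,h,k,\mu,\sigma$.

\subsection{Analysis of $H(a)$}

\begin{lemma}\label{lemH}
For $a\in\Gamma_i$ we have $|H_i(a)|\le Ce^{-c|a|^2}$.
\end{lemma}

\begin{proof}
Write $z=z_i(a)$ and $t=\Re z$. On any circle $|z-1|=\varrho|z|$ with $0<\varrho<1$, we have $(1-\varrho^2)|z|^2=2t-1$. Along such a circle, therefore,
\begin{equation}\label{circle}
\Re f=\frac{1-\gamma^{-2}}2\log(2t-1)-\mu t+\text{const},\qquad
\frac{d}{dt}\Re f=\frac{1-\gamma^{-2}}{2t-1}-\mu .
\end{equation}
Fix a small $\delta>0$.

\emph{Away from $p$.} Let $e_j=\gamma/(\gamma+\sigma_j)$. The contour $\Gamma$ lies within distance $o(1)$ of the fixed compact set
\[
\mathcal C=[p_2,e_2]\ \cup\ \{|z-1|=\gamma^{-1}|z|\}\ \cup\ [e_1,p_1],
\]
whose middle part is the circle with diameter $[e_2,e_1]$. On $\mathcal C$, the value of $\Re f$ depends only on $t\in[p_2,p_1]$. Its derivative in $t$ is given by \eqref{circle} on the circle and by $f'(t)$ on the segments. The two expressions agree at $e_j$, where both equal $(1+\sigma_j\gamma^{-1})^2-\mu$. The first is clearly strictly decreasing. So is the second, because
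\[
f''(t)=\gamma^{-2}(t-1)^{-2}-t^{-2}
\]
is negative outside the circle. The derivative vanishes at $t=p$, so $p$ is the unique maximum point of $\Re f$ on $\mathcal C$.

By compactness, $\Re(f(z)-f(p))\le-c$ for $z\in\Gamma$ with $|z-p|\ge\delta$. For these $z$, property ($\Gamma1$) gives $|H(a)|\le CM^{r/2}e^{-cM}$. This suffices, since $|a|^2\le CM$.

For $|z-p|<\delta$ the factor $a^{-k}g(z)/g(p)$ is bounded. It remains to show that
\begin{equation}\label{goal}
M\,\Re(f(z)-f(p))\le C-c|a|^2\qquad(z\in\Gamma,\ |z-p|<\delta).
\end{equation}

\emph{Near a detached end.} For small $\delta$ this part of $\Gamma$ lies in $\partial T_i$, so $|\Im a|\le1$. Taylor's formula bounds the left side of \eqref{goal} by
\[
-\tfrac12\Re(a^2)+C\delta|a|^2\le1-\tfrac14|a|^2 .
\]

\emph{Near a soft end.} On $\partial T_i\setminus B$ we have $|a|\le C$, and \eqref{goal} follows from \eqref{taylor}. The remaining points lie on $\partial B$. Let $t_0=z_i(a_0)$ be the point of $\partial B$ nearest to $p$, so that $c\le a_0\le C$. All along $\partial B$ we have $\sigma(t-p)\ge\sigma(t_0-p)\ge ch$. Since $\mu=(1-\gamma^{-2})/(2p-1)$, formula \eqref{circle} gives
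\[
\sigma\frac d{dt}\Re f=-\frac{2(1-\gamma^{-2})\,\sigma(t-p)}{(2t-1)(2p-1)}\le-ch .
\]
On $\partial B$ we also have $|t-t_0|=|z-t_0|^2/\mathrm{diam}\,B$. Hence
\[
M\,\Re(f(z)-f(t_0))\le-cMh|z-t_0|^2=-cMh^3|a-a_0|^2 .
\]
Here $Mh^3=\nu_i^{-3}$, and $M(f(t_0)-f(p))$ is bounded by \eqref{taylor}. This proves \eqref{goal}.
\end{proof}

\subsection{Analysis of $1/H(b)$}

\begin{lemma}\label{lemJ}
For $\Re b=-3$ we have $|H_i(b)|^{-1}\le C|b|^{-2}$.
\end{lemma}

\begin{proof}
Let $b=-3+\ii\tau$, $w=z_i(b)$ and $s=z_i(-3)$. Put $\beta=\max\{1,s^2/(s-1)^2\}$. By Bernoulli's inequality,
\[
\frac{|w-1|^2}{(s-1)^2}=1+\frac{h^2\tau^2}{(s-1)^2}\le\Bigl(1+\frac{h^2\tau^2}{s^2}\Bigr)^{\beta}.
\]
Therefore
\[
\Re(f(w)-f(s))\ge\frac{1-\gamma^{-2}\beta}2\log\Bigl(1+\frac{h^2\tau^2}{s^2}\Bigr).
\]
Now $1-\gamma^{-2}\beta=\min\{1-\gamma^{-2},-s^2f''(s)\}$. Differentiating \eqref{taylor} twice gives $Mh^2f''(s)\to P''(-3)<0$. Thus $M(1-\gamma^{-2}\beta)\ge ch^{-2}$ in both regimes.

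The quantity $M(f(s)-f(p))$ is bounded by \eqref{taylor}. The ratio $g(p)/g(w)$ is bounded because $|w-1|\ge c$. Hence
\[
|H(b)|^{-1}\le C|b|^k\Bigl(1+\frac{h^2\tau^2}{s^2}\Bigr)^{-c/h^2}
\le C|b|^k\Bigl(1+\frac{c\,\tau^2}{(k+1)s^2}\Bigr)^{-k-1}\le C|b|^{-2}.
\]
The middle step is Bernoulli's inequality again, valid once $c/h^2\ge k+1$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Proposition \ref{propDiag}]
Let $u,v\ge-U$, $a\in\Gamma_i$ and $\Re b=-3$. Since $\Re a\ge-1$,
\[
|e^{-u(a+2)+v(b+2)}|\le e^{-u-v}e^{U(|a|+1)}.
\]
Lemmas \ref{lemH} and \ref{lemJ} now give, for all $i,j\in\{1,2\}$,
\begin{equation}\label{major}
\Bigl|e^{-u(a+2)+v(b+2)}\frac{H_i(a)}{H_j(b)}\Bigr|\le Ce^{-u-v}\,e^{-c|a|^2}|b|^{-2}.
\end{equation}
As $|b-a|\ge2$, the bound on $\mathcal K_{ii}$ follows from \eqref{major} and ($\Gamma2$). For the same reason, the contribution of $\max(|a|,|b|)>R$ to $\mathcal K_{ii}$ tends to $0$ as $R\to\infty$, uniformly in $M$. On the remaining bounded region we pass to the limit by \eqref{H} and ($\Gamma3$).
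\end{proof}

\begin{lemma}\label{lemId}
The series $D(K_i^\infty;(x,\infty))$ equals $G_{k_i}(x)$ at a detached end and $F_{k_i}(x)$ at a soft end.
\end{lemma}

\begin{proof}
Define
\[
\phi_m(u)=\frac1{2\pi\ii}\int_{\Gamma_i^\infty}e^{P(a)-ua}\frac{da}{a^m},\qquad
\psi_m(v)=\frac1{2\pi\ii}\int_{-3+\ii\mathbb R}e^{-P(b)+vb}\,b^{m-1}db .
\]
Both integrands have Gaussian decay. Since $\Re(a-b)\ge2$, we have
\[
\Bigl(\frac ba\Bigr)^k\frac1{b-a}=-\int_0^\infty e^{-t(a-b)}dt+\sum_{m=1}^k\frac{b^{m-1}}{a^m},
\]
and so
\begin{equation}\label{split}
K_i^\infty(u,v)=-\int_0^\infty\phi_0(u+t)\psi_1(v+t)\,dt+\sum_{m=1}^k\phi_m(u)\psi_m(v).
\end{equation}

\emph{Detached end.} Here $\phi_m$ is the residue at $a=0$, and $\psi_m$ is a Gaussian integral. Thus $\phi_0=0$ and, for $m\ge0$,
\[
\phi_{m+1}(u)=\frac{(-1)^m\mathrm{He}_m(u)}{m!},\qquad
\psi_{m+1}(v)=(-1)^m\mathrm{He}_m(v)\frac{e^{-v^2/2}}{\sqrt{2\pi}},
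\]
where the $\mathrm{He}_m$ are the monic Hermite polynomials for the weight $e^{-v^2/2}$. These two families are biorthogonal. Fact (A), applied to the density in Definition \ref{defG}, gives $G_k(x)$.

\emph{Soft end.} The contour $\Gamma_i^\infty$ runs downwards and passes to the left of $0$. Substitute $a=-\ii\xi$ and $b=\ii\xi$, and turn the ends of the paths to the directions $e^{5\pi\ii/6}$ and $e^{\pi\ii/6}$, as for the Airy integral. This gives $\phi_m=(-1)^{m-1}s^{(m)}$ and $\psi_m=(-1)^{m-1}t^{(m)}$. Hence \eqref{split} reads
\[
K_i^\infty(u,v)=\mathrm A(u,v)+\sum_{m=1}^ks^{(m)}(u)t^{(m)}(v).
\]
Multiply by $e^{-2u+2v}$. The first term becomes the kernel of an operator $\widehat{\mathcal A}$ on $L^2(x,\infty)$. This operator is trace class, being a product of Hilbert--Schmidt operators with kernels $e^{-2u}\Ai(u+t)$ and $\Ai(t+v)e^{2v}$. It has the same Fredholm series as $\mathcal A_x$, so $\det(1-\widehat{\mathcal A})=\det(1-\mathcal A_x)\ne0$.

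The functions $\hat s_m=e^{-2u}s^{(m)}$ and $\hat t_m=e^{2v}t^{(m)}$ lie in $L^2(x,\infty)$. The determinant formula for a finite rank perturbation gives
\[
D(K_i^\infty;(x,\infty))=\det(1-\mathcal A_x)\det\Bigl(\delta_{mn}-\bigl\langle(1-\widehat{\mathcal A})^{-1}\hat s_m,\hat t_n\bigr\rangle\Bigr)_{m,n=1}^k .
\]
Since $(1-\widehat{\mathcal A})^{-1}\hat s_m=e^{-2u}(1-\mathcal A_x)^{-1}s^{(m)}$, this is $F_k(x)$.
\end{proof}

Theorem \ref{thm1} now follows from \eqref{marg}, Proposition \ref{propDiag}, fact (B) and Lemma \ref{lemId}, with $i=1$. Taking $i=2$ gives the limit law of $\lambda_{\max}$ found in \cite{BBP}.

\section{Independence of the Two Ends}\label{secTwo}

\begin{lemma}\label{lemOff}
Fix $U>0$. For $i\ne j$ and $u,v\ge-U$ we have
\[
|\mathcal K_{ij}(u,v)|\le C\sqrt{h_1h_2}\,e^{-u-v}.
\]
\end{lemma}

\begin{proof}
Let $z=z_i(a)\in\Gamma$ and $w=z_j(b)$ with $\Re b=-3$. If $|z-p_i|\le(p_1-p_2)/2$, then $|w-z|\ge c$, because $\Re w\to p_j$. Otherwise $|a|\ge cM^{1/3}$, while ($\Gamma1$) at end $j$ gives $|w-z|\ge2h_j\ge cM^{-1/2}$. In both cases $|w-z|^{-1}\le C|a|^2$. Insert this and \eqref{major} into \eqref{Kij}, and use ($\Gamma2$).
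\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Proposition \ref{propDiag} and Lemma \ref{lemOff}, the kernel $\mathcal K$ is bounded by $Ce^{-u-v}$ on $J_1\sqcup J_2$. It converges pointwise to the block diagonal kernel with blocks $e^{-2u+2v}K_i^\infty(u,v)$. The Fredholm series of a block diagonal kernel is the product of the series of its blocks. So \eqref{joint} and fact (B) give
\[
\mathbb P(\widetilde\lambda_{\min}\le x,\ \widetilde\lambda_{\max}\le y)\to D(K_1^\infty;(x,\infty))\,D(K_2^\infty;(y,\infty)).
\]
Lemma \ref{lemId} identifies the two factors in all four cases.
\end{proof}

\begin{remark}
The same bounds give a rate of decoupling. Multiply both off-diagonal blocks of $\mathcal K$ by $\omega\in\mathbb C$, and call the resulting series $\Delta(\omega)$. By the estimate in (B), $\Delta$ is analytic and bounded by a constant on $|\omega|<(h_1h_2)^{-1/2}$. It is even, as one sees by conjugating with $\mathrm{diag}(1,-1)$. Schwarz's lemma gives $|\Delta(1)-\Delta(0)|\le Ch_1h_2$. By \eqref{marg} and \eqref{joint}, this says that
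\[
\bigl|\mathbb P(\widetilde\lambda_{\min}\le x,\widetilde\lambda_{\max}\le y)-\mathbb P(\widetilde\lambda_{\min}\le x)\,\mathbb P(\widetilde\lambda_{\max}\le y)\bigr|\le CM^{\alpha_1+\alpha_2-2}
\]
for $x,y\ge-U$. With two soft ends the order is $M^{-2/3}$, as Bornemann \cite{Bor} found for the GUE.
\end{remark}

\section{Conclusion}

Along the circle $|z-1|=\gamma^{-1}|z|$ and its real prolongations, the real part of the phase is a concave function of $\Re z$, whatever the centering. One closed contour therefore controls all four blocks of the kernel. The phase transitions of $\lambda_{\min}$ and $\lambda_{\max}$, and their asymptotic independence, all follow from the single bound \eqref{major} by dominated convergence.

\end{document}
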